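# The Price of Feigned Ignorance: Beyond Nonresponsive Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camara, Hartline and Johnsen (2020) bound a prior-free principal's regret against a better-informed agent by the cost of informational robustness. They suggest that he might do better by learning from her behavior, although she could then pretend to know less than she does. We determine how much better, for finite stage games and a patient Bayesian agent who knows the otherwise arbitrary process behind states and signals. We prove a lower bound for every game that compares just two information structures. A mechanism with cheap talk and an arbitrarily small bonus matches it asymptotically. When the cost of informational robustness is at most $c$ at every prior, the best guarantee is exactly $c(1-c)$ for $c\le 1/2$, and $1/4$ beyond that. It is $\min\{c,1/2\}$ if nearly myopic play must remain nearly optimal for the agent, and $c$ if the mechanism ignores her behavior.

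## 1 Introduction

Mechanism design usually begins with a common prior. Camara, Hartline and Johnsen (2020), henceforth CHJ, replace it with repeated interaction. In each period a principal chooses a policy, an agent responds, and the state is revealed. The principal wants to do as well as the best fixed policy, taking into account how the agent would have responded to it.

Under their assumptions, his regret vanishes when he knows as much as the agent. When she may know more, their theorem 3 leaves a constant term, the *cost of informational robustness* $\nabla$. This is the gap between his best-case and worst-case values across the information she might have.

CHJ's mechanisms are *nonresponsive*: policies depend on past states but not on past responses. Their conclusion raises two questions about lifting this restriction. Can a principal beat $\nabla$ by learning what the agent knows, if she can feign ignorance? And can no-regret behavior be justified under responsive mechanisms? This paper addresses both.

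**Running Example.** A manager either gives an analyst routine work or delegates a decision to her. Routine work is worth $1/2$ to him. A delegated decision is worth $1$ if she picks the right option out of many, and $0$ otherwise. The analyst strongly prefers routine work. She is either an expert, who always knows the right option, or a novice, who never does.

The manager could identify the expert from her record and delegate only to her. Anticipating this, she would act like the novice. So if the expert handles decisions in a fraction $q$ of periods, the novice must handle about as many. His regret is then roughly $(1-q)/2$ against the expert and $q/2$ against the novice. One of these is at least $1/4$, however long they work together. We will see that no finite game is worse.

**Strategic Agents.** As CHJ point out, a forward-looking agent need not have low regret under a responsive mechanism. We therefore model her as a Bayesian who maximizes her average payoff. States and private signals follow an arbitrary joint law, which she knows and the principal does not. Every deterministic state sequence is a special case. Under a nonresponsive mechanism, this agent satisfies CHJ's condition of vanishing counterfactual internal regret (CIR), in expectation.

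**Main Results.** For each finite stage game we define the *price of feigned ignorance* $\rho$. It is the largest value of a static problem with two agents, one better informed than the other. Theorem 1 shows that no mechanism with a vanishing budget for side payments can guarantee regret below $\rho$, even with i.i.d. states from a known prior.

Theorem 2 shows that this bound is asymptotically tight in every finite game. Our mechanism uses cheap talk and an arbitrarily small bonus. Its guarantee holds for every process and every sufficiently good strategy of the agent. Thus nonstationarity, and signals about future states, add nothing to the worst case.

Theorem 3 gives a simpler mechanism, with no messages, no bonus and polynomial rates. It is responsive, yet myopic play is nearly optimal and every sufficiently good strategy is nearly myopic. Up to the agent's handling of near-ties, the principal earns half the payoff of the best fixed policy.

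Theorem 4 shows that the factor one half is optimal. It also gives the exact worst-case regret over finite games with $\nabla\le c$ at every prior, where the agent's optimization error vanishes and the principal selects among her nearly optimal strategies.

| Mechanisms | Worst-case regret | Over all finite games |
|---|---|---|
| Nonresponsive | $c$ | $1$ |
| Responsive, with nearly myopic play | $\bar c=\min\{c,1/2\}$ | $1/2$ |
| Responsive | $\bar c(1-\bar c)$ | $1/4$ |

In finite versions of CHJ's two applications, the improvement is complete. For persuasion with a state-independent sender utility, and for limited-liability contracts that include the zero contract, $\rho\le0$.

**Additional Related Work.** Collina, Roth and Shao (2024) improve CHJ's dependence on the number of states and remove alignment assumptions in important cases. Their mechanisms are nonresponsive, and their guarantees rule out secret information. Lin and Chen (2024) study learning agents without private information. Amin, Rostamizadeh and Syed (2013) and Haghtalab et al. (2022) learn from a strategic agent by relying on her impatience. Chassang (2013) allows a patient, informed agent and arbitrary processes, and uses transfers to approximate a given linear contract. The running balance in our second mechanism is in his spirit.

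Our static problem has one-sided imitation, as in Green and Laffont (1986) and, for concealed information and capabilities, Bergemann, Koh and Morris (2026). The closest static result is due to Guo and Shmaya (2023), whose agent can hide projects from a regret-minimizing principal. They promise her the largest payoff she could get by hiding, and a regret of $1/4$ appears in their two-project example. Lemma 2 adapts that promise to the Blackwell order. Our main task is then to keep such a promise when information is neither directly verifiable nor stable over time.

For this we borrow review strategies from Radner (1985). We also use the fact that any sequence looks stationary at most time scales (Drucker 2013; Feige, Koren and Tennenholtz 2014), and the device of mixing over scales (Dagan et al. 2024; Peng and Rubinstein 2024).

**Organization.** Sections 2 and 3 describe the stage game and the repeated game. Section 4 gives the lower bound. Sections 5 and 6 present the two mechanisms. Section 7 gives the worst-case values, and section 8 concludes. Appendix A treats the applications, and appendix B contains the proofs.

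## 2 Stage Game

There are finite sets of states $\mathcal Y$, policies $\mathcal P$ and responses $\mathcal R$, and a nonempty set $\mathcal P_0\subseteq\mathcal P$ of benchmark policies. The agent's utility $U(r,p,y)$ and the principal's utility $V(r,p,y)$ lie in $[0,1]$. Both extend linearly from states to beliefs $\mu\in\Delta(\mathcal Y)$.

A *type* $\tau$ is a distribution over beliefs. It represents a prior, namely its mean, together with an information structure. Let $W$ be the Wasserstein distance between types, based on the $\ell_1$ metric. The space of types is compact under $W$.

Write $\tau'\preceq\tau$ if there are jointly distributed $\mu'\sim\tau'$ and $\mu\sim\tau$ with $\mathbb E[\mu\mid\mu']=\mu'$. Equivalently, every continuous convex function has a weakly larger mean under $\tau$ (Blackwell 1953). This order is transitive and closed. A function of types is *monotone* if it is nondecreasing in this order.

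Fix a policy $p$. The payoffs when the agent best responds, breaking ties in the principal's favor, are
$$u_p(\tau)=\mathbb E_{\mu\sim\tau}\max_rU(r,p,\mu),\qquad \beta_p(\tau)=\mathbb E_{\mu\sim\tau}\max\big\{V(r,p,\mu):r\in\arg\max U(\cdot,p,\mu)\big\}.$$
Let $\alpha_p(\tau,\epsilon)$ be his lowest payoff over randomized response rules that give her at least $u_p(\tau)-\epsilon$. His benchmark and her security level are
$$b(\tau)=\max_{p\in\mathcal P_0}\beta_p(\tau),\qquad w(\tau)=\min_{p\in\mathcal P}u_p(\tau).$$
In this notation, CHJ's cost of informational robustness is
$$\nabla(\pi)=\max_{p\in\mathcal P}\sup_\tau\beta_p(\tau)-\max_{p\in\mathcal P}\inf_\tau\alpha_p(\tau,0),$$
where $\tau$ ranges over types with mean $\pi$. We compare guarantees that are uniform over priors, so let $\nabla^*=\sup_\pi\nabla(\pi)$.

An *allocation* is a kernel $a(p,r\mid\mu)$ whose marginal on policies does not depend on $\mu$. Its responses need not be best responses. Let $F(\tau)$ be the set of expected payoff pairs $(u,v)$ that allocations generate under $\tau$.

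**Definition 1 (Price of Feigned Ignorance).** For $\tau'\preceq\tau$, let
$$\rho(\tau',\tau)=\min_{(u,v)\in F(\tau),\ (u',v')\in F(\tau')}\max\{b(\tau)-v,\ b(\tau')-v'\}$$
subject to
$$u\ge w(\tau),\qquad u'\ge w(\tau'),\qquad u\ge u'.\tag{1}$$
The *price of feigned ignorance* is $\rho=\sup_{\tau'\preceq\tau}\rho(\tau',\tau)$.

The constraints say that each type receives her security level and that information does not hurt her. They are feasible, since both types can best respond to the same policy. The price lies in $[-1,1]$. It can be negative, because threats can sustain outcomes that no fixed policy does.

**Lemma 1.**

1. $F(\tau)$ is convex and compact, and $F(\tau')\subseteq F(\tau)$ when $\tau'\preceq\tau$.
2. Each point of $F(\tau)$ is within $W(\tau,\tilde\tau)$ of a point of $F(\tilde\tau)$, in the sup norm.
3. The functions $u_p$ and $w$ are monotone and 1-Lipschitz, and $w$ is concave. The function $b$ is convex and upper semicontinuous.

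Definition 1 treats each pair separately. The next lemma combines the pairwise solutions into a single promise $\Phi$ of utility to the agent, which tolerates errors in measuring her type.

**Lemma 2.** For every $\eta>0$ there are $\delta\in(0,1]$ and a monotone, $(1/\delta)$-Lipschitz function $\Phi$, with $w\le\Phi\le1$, that has the following property. Each type $\tau$ has a pair $(u(\tau),v(\tau))\in F(\tau)$ such that
$$|u(\tau)-\Phi(\tau)|\le\eta\qquad\text{and}\qquad v(\tau)\ge b(\tilde\tau)-\frac{W(\tau,\tilde\tau)}{\delta}-\rho-\eta\quad\text{for all }\tilde\tau.$$

## 3 Repeated Game

An *environment* is any joint law of signals and states $(s_1,y_1,\dots,s_T,y_T)$, with signals in standard Borel spaces. It is unaffected by play. The principal knows the stage game and $T$, but not the environment.

He commits to a *mechanism*, which includes a finite set $\mathcal M$ of payoff-irrelevant messages. In period $t$ it draws a policy $p_t$ as a function of the public history. The agent sees $p_t$ and $s_t$, and chooses a response $r_t$ and a message $m_t$. Then $(r_t,m_t,y_t)$ becomes public. The mechanism is *nonresponsive* if policies depend only on past states and policies.

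Payoffs are averaged over the $T$ periods. A mechanism with *budget* $\eta$ may pay a final bonus in $[0,\eta]$, which is added to her average and subtracted from his. With budget zero and a single message, these are the mechanisms of CHJ.

The agent's strategy is called a *learner*. It is *$\epsilon$-optimal* if her expected payoff is within $\epsilon$ of the supremum over learners, given the mechanism and the environment. Her belief is
$$\mu_t=\Pr(y_t=\cdot\mid s_{1:t},y_{1:t-1}).$$
This remains the conditional law of $y_t$ if we also condition on all play up to $(p_t,r_t,m_t)$.

A learner is *myopic* if it always best responds to $\mu_t$. Its *shortfall* is
$$\mathbb E\,\frac1T\sum_t\Big(\max_rU(r,p_t,\mu_t)-U(r_t,p_t,\mu_t)\Big).$$

**Remark.** Expected CIR is at most the shortfall plus $O(T^{-1/2})$. Indeed, conditioning on her responses under counterfactual mechanisms also leaves the law of $y_t$ equal to $\mu_t$. The claim follows from Azuma's inequality and a union bound over CHJ's finitely many modification rules.

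Let $\bar\tau$ be the law of $\mu_t$ at a uniformly random period. Under a fixed policy $p$, an optimal learner is myopic, so the principal earns at most $\beta_p(\bar\tau)$.

**Definition 2 (Principal's Regret).** The principal's *regret* is $b(\bar\tau)$ minus his expected payoff.

## 4 Lower Bound

In the *i.i.d. environment* $\tau$, the pairs $(s_t,y_t)$ are independent across periods, with $s_t=\mu_t\sim\tau$ and $y_t\sim\mu_t$. Whatever the mechanism, this agent can secure $w(\tau)$ by playing myopically. She can also discard information and reproduce the play of any type $\tau'\preceq\tau$. These two deviations force the constraints (1).

**Theorem 1.** Fix a finite stage game and $\zeta>0$. There are $\epsilon>0$ and two i.i.d. environments with the same prior such that the following holds. For every $T$ and every mechanism with budget at most $\epsilon$, in one of the two environments, every $\epsilon$-optimal learner leaves the principal with regret at least $\rho-\zeta$.

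## 5 Mechanism for a Strategic Agent

To match theorem 1, we ask the agent for her beliefs and interpret her messages by their track record. Let $\mathcal M\subset\Delta(\mathcal Y)$ be a finite grid that comes within $\ell_1$ distance $\omega$ of every belief.

A *record* is a distribution $x\in\Delta(\mathcal M\times\mathcal Y)$. It reveals the type $\tau[x]$, defined as the law of $x(\cdot\mid m)$ when $m$ is drawn from $x$. The record $x_B$ of a block of periods $B$ is the empirical distribution of $(m_t,y_t)$ in $B$.

A *plan* is an allocation $a(p,r\mid m)$ that uses messages in place of beliefs. Its payoff pair on a record is
$$\langle a,x\rangle=\sum_{m,y,p,r}x(m,y)\,a(p,r\mid m)\,\big(U(r,p,y),V(r,p,y)\big).$$
Fix $\eta\in(0,1)$ and apply lemma 2. For each record $x$, choose a plan $a[x]$ with $\langle a[x],x\rangle=(u(\tau[x]),v(\tau[x]))$.

Let $L=\lfloor\sqrt T\rfloor$ and fix an integer $K\ge2$. For $j=0,\dots,K$, divide time into consecutive *level-$j$ blocks* of length $K^jL$. Level-$K$ blocks are *epochs*. A block $B$ of level $j<K$ has a *forecast* $\hat x_B$. This is the record of the preceding level-$j$ block if the two have the same parent, and a fixed arbitrary record otherwise.

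Given an epoch $E$, let $\operatorname{avg}_E$ denote the average over a uniform level $j\in\{0,\dots,K-1\}$ and a uniform level-$j$ block $B\subset E$.

**Mechanism 1.**

- *Play.* In a level-0 block $A$, contained in blocks $B_0,\dots,B_{K-1}$ of levels $0,\dots,K-1$, use the plan $a_A=\frac1K\sum_ja[\hat x_{B_j}]$. Draw policies independently from its policy marginal.
- *Review.* Block $A$ passes if its realized average payoff pair is within $\eta$ of $\langle a_A,x_A\rangle$, in the sup norm.
- *Punishment.* After the first failure, run a fresh copy of the bandit algorithm Exp3.P in each level-0 block, with loss $U(r_t,p_t,y_t)$.
- *Bonus.* An epoch is *good* if no block has failed by its end. For each good epoch $E$, add to the bonus $|E|/T$ times
$$\operatorname{avg}_E\Phi(\tau[x_B])-U_E+5\eta-\eta Q_E.\tag{2}$$
Here $U_E$ is her realized average utility in $E$, and $Q_E$ is the average over $E$ of $\frac12\|m_t-\mathbf 1_{y_t}\|_2^2$.

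After the last complete epoch, play any fixed policy.

The agent could defeat forecasts at any one level by changing her messages at that time scale. She cannot do so at most levels at once (lemma 4). So, as long as she passes review, she earns approximately the promise $\Phi$ averaged over a schedule of blocks that she cannot influence. Concealing information can only lower each term of this average, up to sampling error. The bonus settles the small discrepancy and makes both lying and failing review costly.

**Theorem 2.** Fix a finite stage game and $\eta\in(0,1)$. There are parameters $\omega$ and $K$, and constants $\epsilon\in(0,\eta]$ and $T_0$, such that the following holds for all $T\ge T_0$. Mechanism 1 has budget $8\eta$, and in every environment, every $\epsilon$-optimal learner leaves the principal with regret at most $\rho+12\eta$.

**Remark.** If the bonus is removed, these learners remain $9\eta$-optimal and the regret bound still holds for them. The theorem is asymptotic: $T_0$ is uniform over environments, but we give no useful bound on it.

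## 6 Mechanism for a No-Regret Agent

Mechanism 1 may use threats to enforce responses that are not myopically optimal. We now give a responsive mechanism under which CHJ's behavioral assumption follows from rationality. It observes only the two realized payoffs in each period.

Let $n=|\mathcal P_0|$ and $N=\lfloor\sqrt T\rfloor\ge2$. Use $N$ blocks of $N$ periods, followed by any fixed policy in $\mathcal P_0$. Set $\gamma=N^{-1/6}$, $\lambda=N^{-1/3}$ and $\kappa=N^{-2/3}$.

**Mechanism 2.** Let $g_1,z_1^+,z_1^-$ be uniform on $\mathcal P_0$, and let the balance be $D_0=0$. In block $i$:

- Set $h_i=z_i^+$ if $D_{i-1}>0$, and $h_i=z_i^-$ otherwise. Draw policies independently from
$$\nu_i(p)=(1-\gamma)\frac{g_i(p)+h_i(p)}2+\frac\gamma n.$$
- Estimate her payoff from each policy by the following sum over the block, and define $\hat v_i$ from $V$ in the same way:
$$\hat u_i(p)=\min\Big\{1,\ \frac1N\sum_t\frac{\mathbf 1(p_t=p)\,U(r_t,p,y_t)}{\nu_i(p)}\Big\}.$$
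- With $Z_i^\pm=\sum_pz_i^\pm(p)e^{\pm\lambda\hat u_i(p)}$, update
$$g_{i+1}(p)\propto g_i(p)e^{\kappa\hat v_i(p)},\qquad z^\pm_{i+1}(p)=\Big(1-\frac1N\Big)\frac{z_i^\pm(p)e^{\pm\lambda\hat u_i(p)}}{Z_i^\pm}+\frac1{nN},$$
$$D_i=D_{i-1}+(z_i^++z_i^--g_i-h_i)\cdot\hat u_i.$$

The principal spends about half the time learning his own best policy, through $g$. He spends the other half steering the agent's payoff to the midpoint between her best and worst policies. The midpoint is reachable whatever the first half does, and it rises when she responds better to any policy.

Since her best and worst policies may change over time, $z^+$ and $z^-$ track them using the fixed-share algorithm of Herbster and Warmuth (1998). The balance $D_i$ records what she is owed.

**Theorem 3.** Let $e_T=CnT^{-1/6}\log(nT)$, for a suitable absolute constant $C$. Under mechanism 2, in every finite stage game and every environment:

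1. Every myopic learner is $e_T$-optimal.
2. Every $\epsilon$-optimal learner has shortfall at most $\epsilon'=nT^{1/12}(\epsilon+e_T)$, and gives the principal at least
$$\tfrac12\max_{p\in\mathcal P_0}\alpha_p(\bar\tau,\epsilon')-T^{1/12}e_T.$$
3. A myopic learner that breaks ties in his favor gives him at least $\frac12b(\bar\tau)-T^{1/12}e_T$.

## 7 Worst-Case Guarantees

Say that regret $z$ is *attainable* in a game if the following holds for every $\eta>0$ and all large $T$. There is a mechanism with budget zero under which every environment has an $\eta$-optimal learner with regret at most $z+\eta$. Letting the principal select the learner only strengthens the lower bounds below.

Let $\mathrm{PR}_{\rm all}$ be the infimum of attainable regrets. Define $\mathrm{PR}_{\rm myopic}$ by also requiring the learner to have shortfall at most $\eta$. Define $\mathrm{PR}_{\rm non}$ by requiring the mechanism to be nonresponsive. In that case $\eta$-optimality is the same as shortfall at most $\eta$. Together with theorems 1 and 2, this gives
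$$\rho=\mathrm{PR}_{\rm all}\le\mathrm{PR}_{\rm myopic}\le\mathrm{PR}_{\rm non}.$$

**Theorem 4.** Let $c\in(0,1]$ and $\bar c=\min\{c,1/2\}$. Taking suprema over finite stage games with $\nabla^*\le c$,
$$\sup\mathrm{PR}_{\rm non}=c,\qquad\sup\mathrm{PR}_{\rm myopic}=\bar c,\qquad\sup\mathrm{PR}_{\rm all}=\bar c(1-\bar c).$$
Moreover, for every $\zeta>0$ there are a finite game, two i.i.d. environments with positive benchmarks, and $\epsilon>0$ such that the following holds. For every $T$ and every mechanism with budget at most $\epsilon$, in one of these environments, every $\epsilon$-optimal learner gives the principal at most $(\frac12+\zeta)\,b(\bar\tau)$.

**Remark.** The bound $\mathrm{PR}_{\rm non}\le\nabla^*$ is CHJ's, restated in our model. Theorem 4 shows that this uniform guarantee can be strictly improved in every finite game with $\nabla^*>0$. For $c\le1/2$, however, no improvement that holds across games is possible while the agent plays nearly myopically.

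## 8 Conclusion

We identified the limit on what a principal can gain by learning from a patient, better-informed agent. In finite games, the only obstacles are that she can play myopically and that she can imitate a single less-informed type. There are two caveats. Our agent has correct beliefs, which is more restrictive than CHJ's ex post condition. And the principal must know her utility function and be able to commit.

**Further Work.** We do not know whether $\rho$ can be approached at a polynomial rate, or whether the guarantee for every nearly optimal learner survives without a bonus. We have also kept CHJ's timing, in which the policy comes first. Letting the agent report her current signal before the policy is chosen would enlarge the set of allocations and could lower the price.

## References

- Amin, K., A. Rostamizadeh and U. Syed (2013). Learning prices for repeated auctions with strategic buyers. *NeurIPS*.
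- Auer, P., N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Bergemann, D., A. Koh and S. Morris (2026). Mechanism design for alignment and control. arXiv:2609.01595.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.
- Bubeck, S. and N. Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*.
- Camara, M., J. Hartline and A. Johnsen (2020). Mechanisms for a no-regret agent: Beyond the common prior. *FOCS*. arXiv:2009.05518.
- Cesa-Bianchi, N., P. Gaillard, G. Lugosi and G. Stoltz (2012). Mirror descent meets fixed share (and feels no regret). *NeurIPS*.
- Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Chassang, S. (2013). Calibrated incentive contracts. *Econometrica*.
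- Collina, N., A. Roth and H. Shao (2024). Efficient prior-free mechanisms for no-regret agents. *EC*. arXiv:2311.07754.
- Dagan, Y., C. Daskalakis, M. Fishelson and N. Golowich (2024). From external to swap regret 2.0. *STOC*.
- Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*.
- Feige, U., T. Koren and M. Tennenholtz (2014). Chasing ghosts: Competing with stateful policies. *FOCS*.
- Foster, D. and R. Vohra (1998). Asymptotic calibration. *Biometrika*.
- Green, J. and J.-J. Laffont (1986). Partially verifiable information and mechanism design. *Review of Economic Studies*.
- Guo, Y. and E. Shmaya (2023). Regret-minimizing project choice. *Econometrica*. arXiv:2309.00214.
- Haghtalab, N., T. Lykouris, S. Nietert and A. Wei (2022). Learning in Stackelberg games with non-myopic agents. *EC*.
- Herbster, M. and M. Warmuth (1998). Tracking the best expert. *Machine Learning*.
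- Lin, T. and Y. Chen (2024). Generalized principal-agent problem with a learning agent. arXiv:2402.09721.
- Peng, B. and A. Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
- Radner, R. (1985). Repeated principal-agent games with discounting. *Econometrica*.

## Appendix A: Special Cases

**Proposition 1.** Suppose every type $\tau$ has a pair $(u,v)\in F(\tau)$ with $u\le w(\tau)$ and $v\ge b(\tau)$. Then $\rho\le0$.

*Proof.* Let $p$ attain $b(\tau)$. Then $(u_p(\tau),b(\tau))\in F(\tau)$ and $u_p(\tau)\ge w(\tau)$. Some mixture of this pair with $(u,v)$ gives the agent exactly $w(\tau)$ and the principal at least $b(\tau)$. Since $w$ is monotone, these mixtures satisfy (1). ∎

In both applications below, the policy set is finite and utilities are rescaled to $[0,1]$.

**Bayesian Persuasion.** Policies are experiments, and responses are maps from their outcomes to actions. Suppose the sender's utility depends only on the action. Let the receiver always take his favorite action. He then earns at least $b(\tau)$. Her payoff is one she could obtain under every policy, so it is at most $w(\tau)$. Hence $\rho\le0$. By contrast, CHJ's drug-approval game has $\nabla=1/2$ at the uniform prior whenever the uninformative and fully informative trials are available.

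**Contract Design.** Policies are nonnegative payment schemes, and the agent's utility is her payment minus her cost of effort. Suppose the zero contract is available. Pair it with the response rule that attains $b(\tau)$ under the best benchmark contract. The principal keeps the same output and pays nothing, so he earns at least $b(\tau)$. The same rule would give her weakly more under any contract, so her payoff is at most $w(\tau)$. Again $\rho\le0$.

## Appendix B: Omitted Proofs

It will help to draw a *potential response* $r_t(p)$ for every policy $p$, using the learner and the actual history, before $p_t$ is drawn. The actual response is $r_t(p_t)$. Given the past, $s_t$ and these potential responses, $p_t$ and $y_t$ are independent and $y_t\sim\mu_t$.

### B.1 Proof of Lemmas 1 and 2

*Proof of lemma 1.* Allocations form a convex, weak\*-compact subset of $L^\infty(\tau)^{\mathcal P\times\mathcal R}$. Payoffs are linear and continuous on it, so $F(\tau)$ is convex and compact.

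Given a coupling of $\mu\sim\tau$ and $\tilde\mu\sim\tilde\tau$, type $\tilde\tau$ can draw $\mu$ conditional on $\tilde\mu$ and follow an allocation meant for $\tau$. Each payoff changes by at most $\mathbb E\|\mu-\tilde\mu\|_1$. It does not change at all if $\mathbb E[\tilde\mu\mid\mu]=\mu$. This completes parts 1 and 2.

The integrand of $u_p$ is convex and 1-Lipschitz, and that of $\beta_p$ is upper semicontinuous. Both $u_p$ and $\beta_p$ are linear in $\tau$. Part 3 follows by taking finite minima and maxima. ∎

*Proof of lemma 2.* Let $b_\delta(\tau)=\sup\{b(\tilde\tau):W(\tau,\tilde\tau)\le\delta\}$, and define the compact interval
$$I_\delta(\tau)=\{u:\ (u,v)\in F(\tau)\text{ for some }v\ge b_\delta(\tau)-\rho-\eta,\ \text{ and }u\ge w(\tau)-\eta\}.$$
We claim that some $\delta\in(0,1]$ has the following property:

$(*)$ Whenever $\tau''\preceq\tau$ and $W(\tau',\tau'')\le\delta$, there are $u\in I_\delta(\tau)$ and $u'\in I_\delta(\tau')$ with $u'\le u+\eta$.

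Otherwise, take a counterexample $(\tau_k,\tau_k',\tau_k'')$ for each $\delta=1/k$. Along a subsequence, $\tau_k\to\tau$, and both $\tau'_k$ and $\tau''_k$ converge to some $\tau'\preceq\tau$. Take a solution of the program defining $\rho(\tau',\tau)$. By lemma 1, its two payoff pairs are limits of pairs $(u_k,v_k)\in F(\tau_k)$ and $(u'_k,v'_k)\in F(\tau'_k)$.

Now $w$ is continuous, and upper semicontinuity gives $\limsup b_{1/k}(\tau_k)\le b(\tau)$, and likewise for $\tau'$. So for large $k$ we have $u_k\in I_{1/k}(\tau_k)$, $u_k'\in I_{1/k}(\tau_k')$ and $u'_k\le u_k+\eta$. This is a contradiction.

Fix such a $\delta$. Taking all three types equal shows that $I_\delta(\tau)=[\underline u(\tau),\overline u(\tau)]$ is nonempty. Define
$$\Phi(\tau)=\max\Big\{w(\tau),\ \sup_{\tau''\preceq\tau}\ \sup_{\tau'}\Big(\underline u(\tau')-\frac{W(\tau',\tau'')}\delta\Big)\Big\}.$$
This is monotone, at most 1, and at least $\max\{w(\tau),\underline u(\tau)\}$.

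To see that it is Lipschitz, take $\tau''\preceq\tau$ and any $\tilde\tau$. Construct $(\mu'',\mu,\tilde\mu)$ with these three laws, such that $\mathbb E[\mu\mid\mu'']=\mu''$ and $(\mu,\tilde\mu)$ is optimally coupled. Let $\tilde\tau''$ be the law of $\mathbb E[\tilde\mu\mid\mu'']$. Then $\tilde\tau''\preceq\tilde\tau$, and Jensen's inequality gives $W(\tau'',\tilde\tau'')\le W(\tau,\tilde\tau)$. Hence $\Phi(\tilde\tau)\ge\Phi(\tau)-W(\tau,\tilde\tau)/\delta$.

Next, $\Phi(\tau)\le\overline u(\tau)+\eta$. For the term $w(\tau)$, this holds by the definition of $I_\delta$. For terms with $W(\tau',\tau'')\le\delta$, it holds by $(*)$. The remaining terms are negative.

Therefore $u(\tau)=\min\{\Phi(\tau),\overline u(\tau)\}$ lies in $I_\delta(\tau)$ and within $\eta$ of $\Phi(\tau)$. Let $v(\tau)$ witness its membership. Since $0\le b\le1$, we have $b_\delta(\tau)\ge b(\tilde\tau)-W(\tau,\tilde\tau)/\delta$ for every $\tilde\tau$. This gives the bound on $v(\tau)$. ∎

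### B.2 Proof of Theorem 1

Choose $\tau'\preceq\tau$ with $\rho(\tau',\tau)>\rho-\zeta$. Since $F(\tau)\times F(\tau')$ is compact, there is an $\epsilon>0$ such that the program still has value at least $\rho-\zeta$ when each inequality in (1) is relaxed by $2\epsilon$.

Fix a mechanism with budget at most $\epsilon$, and an $\epsilon$-optimal learner for each of the i.i.d. environments $\tau$ and $\tau'$. Let $(u,v)$ and $(u',v')$ be the resulting expected average payoffs, excluding the bonus.

In each period, $p_t$ is independent of $\mu_t$, so the conditional law of $(p_t,r_t)$ given $\mu_t$ is an allocation. By convexity, $(u,v)\in F(\tau)$ and $(u',v')\in F(\tau')$.

Myopic play earns at least the security level in expectation in each period. Hence $u\ge w(\tau)-2\epsilon$ and $u'\ge w(\tau')-2\epsilon$.

Finally, type $\tau$ can draw $\mu_t'$ given $\mu_t$ from a coupling that witnesses $\tau'\preceq\tau$, independently across periods, and feed it to the other learner. The pairs $(\mu_t',y_t)$ then have exactly the law of environment $\tau'$. Hence $u\ge u'-2\epsilon$.

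So the relaxed constraints hold, and one of the two regrets is at least $\rho-\zeta$. Since the two learners were arbitrary, the two environments cannot both admit an $\epsilon$-optimal learner with smaller regret. ∎

### B.3 Proof of Theorem 2

We need two facts about records. The second is the martingale argument behind the results on time scales cited in the introduction.

**Lemma 3.** $W(\tau[x],\tau[x'])\le3\|x-x'\|_1$.

*Proof.* Write $x(m,\cdot)=q_m\mu_m$ and $x'(m,\cdot)=q'_m\mu'_m$, and let $d_m$ be the $\ell_1$ distance between these vectors. Then $|q_m-q'_m|\le d_m$, and so $q_m\|\mu_m-\mu'_m\|_1\le2d_m$. Move mass $\min\{q_m,q_m'\}$ from $\mu_m$ to $\mu_m'$. The remaining mass is $\frac12\sum_m|q_m-q'_m|$, and it moves a distance of at most 2. The total cost is at most $3\sum_md_m$. ∎

**Lemma 4.** For every epoch $E$ and every sequence of messages and states,
$$\operatorname{avg}_E\|\hat x_B-x_B\|_1\le\theta:=2\sqrt{|\mathcal M||\mathcal Y|/K}+2/K.$$

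*Proof.* Pick a uniform period in $E$, and let $X_j$ be the record of its level-$j$ block. Then $X_K,\dots,X_0$ is a martingale in a simplex. Its increments are orthogonal, so $\sum_{j<K}\mathbb E\|X_j-X_{j+1}\|_2^2\le1$. By Cauchy–Schwarz, the average $\ell_1$ distance between a block's record and its parent's is at most $\sqrt{|\mathcal M||\mathcal Y|/K}$.

Comparing consecutive siblings through their parent costs at most twice this. First children have total weight $1/K$ and error at most 2. ∎

We will choose $\omega$ and $\epsilon$ in step 5, as functions of $\eta$, $\delta$ and $|\mathcal Y|$ only. Given $\omega$, choose $K$ so that $4\theta/\delta\le\eta$. Below, $o(1)$ refers to $T\to\infty$ with these parameters fixed. It is uniform over environments and learners.

**Step 1: payoffs in good epochs.** Let $\tau_B$ be the empirical distribution of the true beliefs $\mu_t$ in block $B$. By bilinearity, the average of $\langle a_A,x_A\rangle$ over level-0 blocks $A\subset E$ equals $\operatorname{avg}_E\langle a[\hat x_B],x_B\rangle$. By the review rule and lemma 4, the realized pair $(U_E,V_E)$ in a good epoch is therefore within $\eta+\theta$ of
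$$\operatorname{avg}_E\big(u(\tau[\hat x_B]),\,v(\tau[\hat x_B])\big).$$
Lemmas 2, 3 and 4 then give
$$\big|U_E-\operatorname{avg}_E\Phi(\tau[x_B])\big|\le2\eta+\theta+3\theta/\delta\le3\eta,\tag{3}$$
$$V_E\ge\operatorname{avg}_E\Big(b(\tau_B)-\frac{W(\tau[x_B],\tau_B)}\delta\Big)-\rho-3\eta.\tag{4}$$
Since $Q_E\in[0,1]$, inequality (3) puts the bonus (2) in $[\eta,8\eta]$. This verifies the budget. Including the bonus, the agent's per-period earnings in a good epoch are exactly
$$\operatorname{avg}_E\Phi(\tau[x_B])+5\eta-\eta Q_E.\tag{5}$$

**Step 2: sampling error.** Call a random quantity *noise* if its expected absolute value is $o(1)$. Noise remains noise when multiplied by any indicator. Define
$$\tilde x_B(m,y)=\frac1{|B|}\sum_{t\in B}\mathbf 1(m_t=m)\mu_t(y),$$
$$Q_E^*=\frac1{|E|}\sum_{t\in E}\frac{1-\|\mu_t\|_2^2}2,\qquad J_E=\frac1{|E|}\sum_{t\in E}\frac{\|m_t-\mu_t\|_2^2}2.$$
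Both $x_B-\tilde x_B$ and $Q_E-Q^*_E-J_E$ are averages of at least $L$ bounded martingale differences, so they are noise. By lemma 3, so is $W(\tau[x_B],\tau[\tilde x_B])$.

Fix a realization and pick $t\in B$ uniformly. Then $\mu_t\sim\tau_B$, and its conditional mean given $m_t$ has law $\tau[\tilde x_B]$. By Jensen's inequality, that conditional mean is on average no farther from $m_t$ than $\mu_t$ is. Hence
$$\tau[\tilde x_B]\preceq\tau_B,\qquad W(\tau[\tilde x_B],\tau_B)\le\frac2{|B|}\sum_{t\in B}\|m_t-\mu_t\|_1.\tag{6}$$

**Step 3: an upper bound for every learner.** Let
$$G_E=\operatorname{avg}_E\Phi(\tau_B)+5\eta-\eta Q_E^*.$$
This does not depend on play. By (5), (6) and the monotonicity and Lipschitz continuity of $\Phi$, she earns at most $G_E-\eta J_E$, plus noise, in a good epoch.

Now consider a level-0 block $A$ in the punishment phase. Exp3.P (Auer et al. 2002) has expected regret $O(\sqrt{L|\mathcal P|\log|\mathcal P|})$ over $L$ rounds, relative to the best arm in hindsight, even against an adaptive adversary (Bubeck and Cesa-Bianchi 2012, section 3.2). Apply this to the losses $U(r_t(p),p,y_t)$, conditional on the history before $A$.

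For each $p$, the average of these losses over $A$ is at most $u_p(\tau_A)$ plus an average of $L$ bounded martingale differences. So her average utility in $A$, minus $w(\tau_A)$, has conditional expectation at most $o(1)$. Since $w$ is concave and $w\le\Phi$, the average of $w(\tau_A)$ over $A\subset E$ is at most
$$\operatorname{avg}_Ew(\tau_B)\le G_E-4\eta\le G_E-\eta(J_E+1).$$

The epoch containing the first failure and the leftover periods together have length at most $2K^KL=o(T)$. From now on, let expectations also average over a uniform epoch $E$. Every learner's expected payoff is at most
$$\mathbb E[G_E]-\eta\,\mathbb E\big[J_E+\mathbf 1(E\text{ is not good})\big]+o(1).\tag{7}$$

**Step 4: the honest learner.** Suppose she reports the grid point nearest to $\mu_t$, and draws $r_t$ with probabilities proportional to $a_A(p_t,\cdot\mid m_t)$. Conditional on all signals and states, the messages and plans are fixed. Before any failure, the payoff pairs within a block $A$ are then independent, and their average has mean $\langle a_A,x_A\rangle$. By Hoeffding's inequality, some block fails with probability at most $4Te^{-2\eta^2L}=o(1)$.

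By (5), (6) and the Lipschitz continuity of $\Phi$, her expected payoff for $\omega\le1$ is at least
$$\mathbb E[G_E]-2\omega/\delta-\eta\omega^2/2-o(1)\ \ge\ \mathbb E[G_E]-3\omega/\delta-o(1).$$
Comparing with (7), for large $T$ every $\epsilon$-optimal learner satisfies
$$\mathbb E[J_E]+\Pr(E\text{ is not good})\le\iota:=\frac{2\epsilon+3\omega/\delta}\eta.$$

**Step 5: the principal's regret.** For such a learner, (6) and Cauchy–Schwarz give
$$\mathbb E\operatorname{avg}_EW(\tau[x_B],\tau_B)\le2\sqrt{2|\mathcal Y|\iota}+o(1).$$
Since $b$ is a maximum of the bounded linear functions $\beta_p$, we also have $\mathbb E\operatorname{avg}_Eb(\tau_B)\ge b(\bar\tau)-o(1)$. In an epoch that is not good, (4) fails by at most 2. Including the bonus, his regret is at most
$$\rho+11\eta+\frac2\delta\sqrt{2|\mathcal Y|\iota}+2\iota+o(1).$$
Choose $\omega$ and $\epsilon\le\eta$ so that the two terms in $\iota$ sum to at most $\eta/2$. Then take $T_0$ large. ∎

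### B.4 Proof of Theorem 3

The first lemma uses the standard analysis of fixed share against a drifting comparator (see Cesa-Bianchi et al. 2012).

**Lemma 5.** For all sequences $\hat u_i,\hat v_i\in[0,1]^n$, the final balance satisfies $|D_N|=O(N^{2/3}\log(nN))$.

*Proof.* Jensen's inequality and Hoeffding's lemma give
$$0\le\ln Z_i^\pm\mp\lambda z_i^\pm\cdot\hat u_i\le\lambda^2/8.\tag{8}$$
The update rule and the bound $-\ln(1-1/N)\le2/N$ give
$$\pm\lambda\hat u_i(p)-\ln Z_i^\pm\le\ln z^\pm_{i+1}(p)-\ln z_i^\pm(p)+2/N.$$
Average this over $p\sim g_i$, apply (8), and sum by parts over any interval of blocks. The coordinates of $\ln z_i^\pm$ lie in $[-\ln(nN),0]$. Also $\|g_{i+1}-g_i\|_1\le2\kappa$, because $g_{i+1}\ge e^{-\kappa}g_i$. So on every interval,
$$\pm\sum_i(g_i-z_i^\pm)\cdot\hat u_i\le H:=\frac{\lambda N}8+\frac{2+(1+2\kappa N)\ln(nN)}\lambda=O(N^{2/3}\log(nN)).$$

While the balance is positive, its increments are $(z_i^--g_i)\cdot\hat u_i$, and these sum to at most $H$ on any interval. While it is nonpositive, they are $(z_i^+-g_i)\cdot\hat u_i$, and these sum to at least $-H$. Each increment lies in $[-1,1]$. Starting from the last time the balance changed sides, or from $D_0$ if it never did, we get $|D_N|\le H+1$. ∎

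Next we express the agent's payoff as a monotone function. Let $P_1,\dots,P_N$ be a Markov chain on $\mathcal P_0$ that starts uniformly and is redrawn uniformly with probability $1/N$ at each step. For an array $f=(f_i(p))$, define
$$\Gamma^\pm(f)=\pm\frac1{\lambda N}\ln\mathbb E_P\exp\Big(\pm\lambda\sum_if_i(P_i)\Big),$$
$$\Gamma(f)=(1-\gamma)\frac{\Gamma^+(f)+\Gamma^-(f)}2+\frac\gamma{nN}\sum_{i,p}f_i(p).$$
All three functions are nondecreasing in every coordinate, and 1-Lipschitz in the norm $\frac1N\sum_i\|f_i\|_\infty$.

The update of $z^\pm$ is the forward recursion for this chain. So, by induction, the expectation in $\Gamma^\pm(\hat u)$ equals $\prod_iZ_i^\pm$. By (8), $\Gamma^\pm(\hat u)$ is within $\lambda/8$ of $\frac1N\sum_iz_i^\pm\cdot\hat u_i$. Since $\sum_i(g_i+h_i)\cdot\hat u_i=\sum_i(z_i^++z_i^-)\cdot\hat u_i-D_N$, lemma 5 gives
$$\Big|\frac1N\sum_i\nu_i\cdot\hat u_i-\Gamma(\hat u)\Big|=O(N^{-1/3}\log(nN)).\tag{9}$$

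Fix any learner. Let $\bar u_i(p)$ and $\bar v_i(p)$ be the averages of $U(r_t(p),p,\mu_t)$ and $V(r_t(p),p,\mu_t)$ over block $i$. Before truncation, $\hat u_i(p)-\bar u_i(p)$ is an average of $N$ martingale differences, each with second moment at most $n/\gamma$. Truncation only reduces the error. Hence
$$\mathbb E\|\hat u_i-\bar u_i\|_\infty\le n/\sqrt{\gamma N}\le nN^{-1/3},\tag{10}$$
and the same holds for $\hat v_i$.

The leftover periods are a fraction at most $2/N$ of the horizon. Up to this error, the two expected payoffs are $\mathbb E\frac1N\sum_i\nu_i\cdot\bar u_i$ and $\mathbb E\frac1N\sum_i\nu_i\cdot\bar v_i$. By (9) and (10), with $C$ large enough, her expected payoff is within $e_T/3$ of $\mathbb E\,\Gamma(\bar u)$, and $2/N\le e_T/3$.

Let $u_i^*(p)$ be the block average of $\max_rU(r,p,\mu_t)$. This does not depend on play. We have $\bar u\le u^*$, with equality for myopic learners. Let $\mathrm{SF}_p=\mathbb E\frac1N\sum_i(u^*_i(p)-\bar u_i(p))\ge0$. By the monotonicity of $\Gamma^\pm$,
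$$\mathbb E\,\Gamma(\bar u)\le\mathbb E\,\Gamma(u^*)-\frac\gamma n\sum_p\mathrm{SF}_p.$$
This proves part 1. It also shows that every $\epsilon$-optimal learner has
$$\sum_p\mathrm{SF}_p\le\frac n\gamma\Big(\epsilon+\frac{2e_T}3\Big)\le\epsilon'-\frac2N.$$
Her shortfall is therefore at most $\epsilon'$. For each $p$, so is the shortfall of the potential responses $r_t(p)$ against $p$.

Finally, exponential weights guarantees
$$\sum_ig_i\cdot\hat v_i\ge\max_p\sum_i\hat v_i(p)-\frac{\ln n}\kappa-\frac{\kappa N}8$$
(Cesa-Bianchi and Lugosi 2006, theorem 2.2). Since $V\ge0$ and $\nu_i\ge(1-\gamma)g_i/2$, it follows from (10) that, for large enough $C$, the principal earns at least
$$\frac12\max_{p\in\mathcal P_0}\mathbb E\,\frac1T\sum_tV(r_t(p),p,\mu_t)-T^{1/12}e_T.$$
At a uniform period $t$, the law of $r_t(p)$ given $\mu_t$ is a response rule for type $\bar\tau$. For an $\epsilon$-optimal learner, this rule has shortfall at most $\epsilon'$, so the expectation is at least $\alpha_p(\bar\tau,\epsilon')$. For the learner in part 3, it equals $\beta_p(\bar\tau)$. ∎

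### B.5 Proof of Theorem 4

In each example below, $\mathcal P_0=\mathcal P$ and states are i.i.d. uniform. Each has a policy under which $V$ is constantly $1-c$, so $\nabla^*\le c$.

**Upper bound on $\mathrm{PR}_{\rm all}=\rho$.** Enlarging $\mathcal P_0$ can only raise $\rho$, so assume $\mathcal P_0=\mathcal P$. Fix $\tau'\preceq\tau$. Let $p$ attain $b=b(\tau)$ and $p'$ attain $b'=b(\tau')$. Set
$$o=(u_p(\tau),b),\qquad o'=(u_{p'}(\tau'),b'),\qquad o''=(u_p(\tau'),\beta_p(\tau')).$$
If $u_p(\tau)\ge u_{p'}(\tau')$, then $o$ and $o'$ satisfy (1) with zero regret. Otherwise, $o'$ lies in $F(\tau)$ and gives the agent more than $w(\tau)$. If also $b\le b'$, assign $o'$ to both types, and neither regret is positive.

In the remaining case, let $d=b-b'>0$ and $q=d/b$. Assign $qo+(1-q)o'$ to $\tau$, and $qo''+(1-q)o'$ to $\tau'$. These satisfy (1), because $u_p(\tau)\ge u_p(\tau')\ge w(\tau')$. The two regrets are at most
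$$(1-q)d=qb'=d(1-d/b)\le d(1-d).$$
The two types have the same mean $\pi$, and $b'$ is at least the maxmin term in $\nabla(\pi)$. So $d\le\nabla(\pi)\le c$, which gives $\rho\le\bar c(1-\bar c)$.

**Lower bound on $\mathrm{PR}_{\rm all}$.** We formalize the running example. Let $\mathcal Y=\mathcal R=\{1,\dots,k\}$ with $k\ge2$. Under *routine*, $U=1$ and $V=1-c$. Under *delegate*, $U=\mathbf 1(r=y)/k$ and $V=\mathbf 1(r=y)$. Let $\tau$ be fully informed and $\tau'$ uninformed. When $1-c\ge1/k$, their benchmarks are $1$ and $1-c$.

If their allocations delegate with probabilities $q$ and $q'$, then
$$u\le1-q(1-\tfrac1k),\qquad u'\ge1-q',\qquad v\le1-(1-q)c,\qquad v'=(1-q')(1-c)+\tfrac{q'}k.\tag{11}$$
It suffices to consider $c\le1/2$. The constraint $u\ge u'$ forces $q'\ge q(1-1/k)$. With $a_k=(1-\frac1k)(1-c-\frac1k)$, we obtain
$$\rho\ge\min_{q\in[0,1]}\max\{(1-q)c,\ qa_k\}=\frac{ca_k}{c+a_k},$$
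which tends to $c(1-c)$ as $k\to\infty$.

**The factor one half.** Use the same game with $1-c=k^{-1/2}$. As in the proof of theorem 1, any two $\epsilon$-optimal learners generate pairs in $F(\tau)$ and $F(\tau')$ with $u\ge u'-2\epsilon$. By (11), $q-q'\le1/k+2\epsilon$, and so
$$\frac v{b(\tau)}+\frac{v'}{b(\tau')}\le(q+k^{-1/2})+(1-q'+k^{-1/2})\le1+3k^{-1/2}+2\epsilon.$$
For large $k$ and small $\epsilon$, one of the two ratios is at most $\frac12+\zeta$. Since the two learners were arbitrary, the claim follows.

**Upper bound on $\mathrm{PR}_{\rm non}$.** This is CHJ's argument. For each $p$, both $\sup_\tau\beta_p(\tau)$ and $\inf_\tau\alpha_p(\tau,0)$, over types with mean $\pi$, are values of linear programs. The variables are obedient distributions on $\mathcal R\times\mathcal Y$ with state marginal $\pi$. These programs are always feasible and $\pi$ enters only the right-hand side, so their values are Lipschitz in $\pi$.

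For any $\eta>0$, there is a randomized forecaster with finitely many forecasts, depending only on past states and forecasts, whose expected $\ell_1$ calibration error is at most $\eta$ on all long enough sequences (Foster and Vohra 1998). Play the maxmin policy for the current forecast. This is nonresponsive.

Group the periods by forecast. Weighting groups by size, the mean of $\mu_t$ in a group is within $\eta+o(1)$ of the forecast in expectation, because $\mathbf 1_{y_t}-\mu_t$ is a martingale difference. Apply the Lipschitz property to the empirical distribution of beliefs in each group. A myopic learner then leaves regret at most $\nabla^*+O(\eta)+o(1)$.

**Lower bound on $\mathrm{PR}_{\rm non}$.** Let $\mathcal R=\{0,1,\text{pass}\}$. For a bit $y$, define the score $S(r,y)=\mathbf 1(r=y)$ for $r\in\{0,1\}$, and $S(\text{pass},y)=2/3$.

Let $\mathcal Y=\{0,1\}^k$. Policy $i\in\{1,\dots,k\}$ has $U=S(r,y^i)$ and $V=\mathbf 1(r\ne\text{pass})$, where $y^i$ is the $i$th bit. A safe policy has $U=0$ and $V=1-c$. In environment $i$ the agent sees only $y^i$, so the benchmark is 1.

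A nonresponsive mechanism has the same expected policy frequencies in all $k$ environments. Let $q_0$ be the frequency of the safe policy. Some other policy $i$ has frequency at most $(1-q_0)/k$. In environment $i$, guessing under a policy $j\ne i$ costs the agent $1/6$. So an $\eta$-optimal learner gives the principal at most
$$q_0(1-c)+(1-q_0)/k+6\eta.$$
Hence $\mathrm{PR}_{\rm non}\ge\min\{c,1-1/k\}$. Let $k\to\infty$.

**Upper bound on $\mathrm{PR}_{\rm myopic}$.** It is at most $\mathrm{PR}_{\rm non}\le c$. It is also at most $1/2$, by parts 1 and 3 of theorem 3.

**Lower bound on $\mathrm{PR}_{\rm myopic}$.** It suffices to consider $c\le1/2$. Let $\mathcal Y=\{0,1\}$, keep $\mathcal R$ and $S$ as above, and fix $\xi\in(0,1/2]$. There are three policies.

| Policy | $U$ | $V$ |
|---|---|---|
| $+$ | $(1-\xi)+\xi S(r,y)$ | $\mathbf 1(r=\text{pass})$ |
| safe | $(1-\xi)/2+\xi S(r,y)$ | $1-c$ |
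| $-$ | $\xi S(r,y)$ | $\mathbf 1(r\ne\text{pass})$ |

Consider a fully informed agent and an uninformed one. Both benchmarks equal 1. For each, take an $\eta$-optimal learner with shortfall at most $\eta$. Let $q_\pm$ and $q'_\pm$ be the expected frequencies of policies $\pm$ against the informed and the uninformed agent, respectively.

The informed agent can imitate the uninformed one, so
$$\tfrac{1-\xi}2(q_+-q_-)+\xi\ge\tfrac{1-\xi}2(q_+'-q_-')-\eta.$$
Hence $q'_++q_-\le q'_-+q_++4(\xi+\eta)$.

By the shortfall bound, the uninformed agent guesses with frequency at most $6\eta/\xi$, and the informed agent passes with frequency at most $3\eta/\xi$. The two regrets therefore sum to at least
$$2c-c(q_+'+q_-)+(1-c)(q'_-+q_+)-\frac{9\eta}\xi\ \ge\ 2c-2(\xi+\eta)-\frac{9\eta}\xi,$$
where we used $c\le1/2$. Letting $\eta\to0$ gives $\mathrm{PR}_{\rm myopic}\ge c-\xi$, and $\xi$ can be arbitrarily small. ∎
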